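\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bps}{\boldsymbol{\psi}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}_{\sf sp}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\title{A Short Proof of Stable Recovery for Self-Exciting Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kazemipour, Wu and Babadi bounded the error of the $\ell_1$-regularized maximum likelihood estimator of a binary self-exciting process with $p$ lags and sparsity level $s$, given on the order of $s^{2/3}p^{2/3}\log p$ samples. We give a short, self-contained proof of their bound. Once the covariates are expressed through the innovations of the process, the diagonal of the Gram matrix is bounded below on every sample path, and each remaining entry is an average of martingale differences. The Azuma--Hoeffding argument is then the only probabilistic tool needed. The proof also removes the condition on the number of samples and the requirement that the spiking probability stay below $1/2$.
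\end{abstract}

\section{Introduction}

Recovery guarantees in compressed sensing rest on a lower bound for the Gram matrix of the covariates, which is usually obtained from independence. In a self-exciting model of a spike train, the covariates are overlapping windows of a single binary sequence. When the memory of the process is longer than the number of samples, every two of these windows overlap.

Kazemipour, Wu and Babadi \cite[Theorem~1]{KWB} showed that $\ell_1$-regularized maximum likelihood (ML) estimation is stable in this setting. Their proof computes the power spectral density of the process and applies a theorem on Toeplitz eigenvalues. It then estimates mixing coefficients and the Lipschitz constant of an empirical process, in order to use the concentration inequality of \cite{KR}. This gives Restricted Strong Convexity (RSC) on a cone, and the error bound follows from the general theory of \cite{NRWY}.

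Later work has treated broader models under different hypotheses. Hall et al.\ \cite{HRW} study multivariate generalized linear autoregressions with one lag. Pandit et al.\ \cite{Pandit} allow many lags and nonlinear links, assuming a spectral lower bound and a condition on the tails of the parameters; they combine Markov chain concentration with metric entropy (see also \cite{Pandit2}). Ost and Reynaud-Bouret \cite{ORB} control Gram matrices through Kalikow-type decompositions and perfect simulation. The closest work in technique is that of Masini et al.\ \cite{MMM} on autoregressions with martingale difference innovations. Using the moving-average representation, they split the centered Gram matrix into martingales and a dependent remainder, for which they assume weak dependence of the conditional variances.

Here we observe that for binary data the dependent part requires no concentration. It consists of squared innovations, only a lower bound on it is needed, and an innovation is never small: it is the difference between a bit and a probability bounded away from $0$ and $1$. Moreover, the feasible region in \cite{KWB} is bounded in $\ell_1$, so the penalty absorbs what is left of the Gram matrix. These two facts reduce the proof to about a page. It uses no population covariance, spectral density, mixing estimate, empirical process or cone condition.

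The other ingredients are known. Separating the squares from the cross products of the innovations is classical for linear processes \cite{PS}. Entrywise perturbation of Gram matrices is used in \cite{vdGB}, and the absorption of an $\ell_1^2$ tolerance by means of an $\ell_1$ constraint is taken from Loh and Wainwright \cite{LW12,LW15}. The last step is the usual basic inequality for the Lasso, as in \cite{NRWY}. We prove everything that we use.

Section~\ref{prelim} sets up the model, Section~\ref{theory} states the result and explains the argument, and Section~\ref{conclusion} discusses its scope. Appendices~\ref{appA} and~\ref{appB} contain the complete proofs.

\section{Preliminaries and Problem Formulation}\label{prelim}

Vectors are written in bold, a prime denotes transposition, and $\bth^{\pm}:=\max\{\pm\bth,\mathbf{0}\}$ componentwise. We write $\sigma_s(\bth):=\|\bth-\bth_s\|_1$, where $\bth_s$ retains the $s$ entries of $\bth$ that are largest in magnitude.

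Let $(x_i)_{i\in\mathbb{Z}}$ be a binary process, with past $\FF_i:=\sigma(x_t:t\le i)$ and covariates $\bX_i:=[x_{i-1},\dots,x_{i-p}]'$, where $p\ge2$. It is the \emph{canonical self-exciting process} with baseline rate $\mu$ and parameter $\bth\in\mathbb{R}^p$ if its spiking probability is
\begin{equation}\label{model}
\lambda_i:=\mathbb{P}(x_i=1\mid\FF_{i-1})=\mu+\bth'\bX_i .
\end{equation}
As in \cite{KWB}, the process is stationary. We have ordered the coordinates so that $\theta_k$ is the weight of lag $k$.

The task is to estimate $\bth$ from $x_{-p+1},\dots,x_n$. The negative log-likelihood of a candidate $\bvt$ is
\begin{multline*}
\LL(\bvt):=-\frac1n\sum_{i=1}^n\Big\{x_i\log(\mu+\bvt'\bX_i)\\
+(1-x_i)\log(1-\mu-\bvt'\bX_i)\Big\}.
\end{multline*}
The theorem of \cite{KWB} is stated for known $\mu$, under the standing assumption $n\ll p$. We allow every $n\ge1$, and take $\mu$ to be known except in Corollary~\ref{cor}.

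\section{Theoretical Results}\label{theory}

\subsection{$\ell_1$-Regularized ML Estimation}

Fix constants $0<\pi_{\min}\le\pi_{\max}<1$, and let $\boldsymbol{\Theta}$ be the set of all $\bvt\in\mathbb{R}^p$ with
\begin{equation}\label{star}
\pi_{\min}\le\mu-\mathbf{1}'\bvt^-,\qquad
\mu+\mathbf{1}'\bvt^+\le\pi_{\max}.\tag{$\star$}
\end{equation}
This is the feasible region of \cite{KWB}, where $\pi_{\max}<1/2$ is required in addition. For $\gamma_n>0$, the estimator is any
\begin{equation}\label{est}
\hth\in\argmin_{\bvt\in\boldsymbol{\Theta}}\ \LL(\bvt)+\gamma_n\|\bvt\|_1 .
\end{equation}
Put $\alpha:=\min\{\pi_{\min},1-\pi_{\max}\}\in(0,\tfrac12]$. By \eqref{star}, every $\bvt\in\boldsymbol{\Theta}$ satisfies
\begin{equation}\label{facts}
\alpha\le\mu+\bvt'\bX_i\le1-\alpha,\qquad \|\bvt\|_1\le1-2\alpha .
\end{equation}

\subsection{Theoretical Guarantees}

\begin{thm}\label{main}
Let $\bth\in\boldsymbol{\Theta}$ and $n\ge1$. Given $d_4>0$, set
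\[
d_2:=\frac{\sqrt{8(d_4+2)}}{\alpha^2},\quad
d_3:=\frac{16d_2}{\alpha^2},\quad
\gamma_n:=d_2\sqrt{\frac{\log p}{n}} .
\]
With probability at least $1-4p^{-d_4}$, all solutions of \eqref{est} obey
\begin{equation}\label{bound}
\big\|\hth-\bth\big\|_2\le
d_3\sqrt{\frac{s\log p}{n}}+\sqrt{d_3\sigma_s(\bth)}\,\sqrt[4]{\frac{\log p}{n}}
\end{equation}
for all $1\le s\le p$. In particular, when $n\le p$ the probability is at least $1-4n^{-d_4}$.
\end{thm}

\noindent\textit{\textbf{Remarks.}} Theorem~\ref{main} contains \cite[Theorem~1]{KWB}: the estimator, the form of $\gamma_n$ and the bound \eqref{bound} are the same, and the failure probability is $\mathcal{O}(n^{-d_4})$ in the regime $n\ll p$ assumed there. (For $n>p$, our proof also gives failure probability at most $4n^{-d_4}$ if $\log p$ is replaced by $\log n$ in $\gamma_n$ and in \eqref{bound}.) We have not optimized the constants, which exceed the illustrative values quoted in \cite{KWB}.

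Three hypotheses of \cite{KWB} have been dropped: $\sigma_s(\bth)=\mathcal{O}(\sqrt s)$, $\pi_{\max}<1/2$, and $n>d_1s^{2/3}p^{2/3}\log p$. Relaxing the second was left there as future work. Without the third, an $s$-sparse parameter is recovered to accuracy $\eta$ as soon as $n\ge d_3^2\eta^{-2}s\log p$, which is the scaling familiar from i.i.d.\ covariates.

\medskip
\noindent\textit{\textbf{Proof Sketch of Theorem \ref{main}.}} With $e_i:=x_i-\lambda_i$, the model \eqref{model} is a linear autoregression driven by the martingale differences $e_i$. Inverting it gives, for any $\bps\in\mathbb{R}^p$,
\[
\bps'\bX_i=a_0+a_1e_{i-1}+a_2e_{i-2}+\cdots,
\]
where $\|\ba\|_2\ge\|\bps\|_2/2$. Square this and average over $i$. Since $|e_i|\ge\alpha$, the squares contribute at least $\alpha^2\|\ba\|_2^2$. The cross products are martingale differences and contribute $\mathcal{O}(\gamma_n\|\bps\|_1^2)$. For the error vector $\bps=\hth-\bth$ we have $\|\bps\|_1\le2$, so this is $\mathcal{O}(\gamma_n\|\bps\|_1)$. It is therefore of the same size as the gradient term, and the penalty handles the two together.

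\medskip
\noindent\textit{\textbf{Extensions.}} The same argument applies when the baseline rate is fitted from the data.

\begin{corollary}\label{cor}
Suppose that the objective in \eqref{est} is minimized jointly over all pairs $(\mu,\bvt)$ satisfying \eqref{star}. With probability at least $1-9p^{-d_4}$, the bound \eqref{bound} holds with $s+1$ in place of $s$ in its first term.
\end{corollary}

\section{Conclusion and Future Work}\label{conclusion}

Stable recovery of the canonical self-exciting process follows from two elementary properties of \eqref{star}: the innovations are bounded away from zero, and the parameters lie strictly inside the unit $\ell_1$ ball. The speed at which the process mixes plays no role.

Our subject has been the main theorem of \cite{KWB}, on regularized ML estimation. We have not revisited the greedy estimator or the nonlinear links that are also studied there. The expansion in innovations uses the linearity of \eqref{model}, and it would be interesting to find an equally short argument for the logistic link.

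\appendices

\section{Proof of the Main Theorem}\label{appA}

\subsection{Roadmap of the Proofs}

We state a tail bound (Proposition~\ref{azuma}) and a lower bound on the Gram matrix (Lemma~\ref{gram}), and deduce Theorem~\ref{main} and Corollary~\ref{cor} from them. Both auxiliary statements are proved from first principles in Appendix~\ref{appB}.

\subsection{Preliminaries and Notation}

We call $\frac1n\sum_{i=1}^nD_i$ a \emph{martingale average} if $|D_i|\le1$ and the $D_i$ are martingale differences for some filtration. The Azuma--Hoeffding inequality \cite{Hoeffding,Azuma} extends to mixtures of such averages.

\begin{prop}\label{azuma}
Let $M_1,M_2,\dots$ be martingale averages, possibly for different filtrations, and let $w_1,w_2,\dots$ be constants with $\sum_r|w_r|\le1$. For every $\epsilon>0$,
\[
\mathbb{P}\Big(\Big|\sum\nolimits_r w_rM_r\Big|>\epsilon\Big)\le2\exp(-n\epsilon^2/2).
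\]
\end{prop}

\subsection{Establishing the Restricted Strong Convexity}

The following inequality takes the place of RSC on a cone.

\begin{lemma}\label{gram}
Let $\bth\in\boldsymbol{\Theta}$ and $\epsilon>0$. With probability at least $1-2p^2\exp(-n\epsilon^2/2)$, all $\bps\in\mathbb{R}^p$ satisfy
\begin{equation}\label{rsc}
\frac1n\sum_{i=1}^n(\bps'\bX_i)^2\ge
\frac{\alpha^2}{4}\|\bps\|_2^2-\frac{\epsilon}{\alpha^2}\|\bps\|_1^2 .
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

\noindent{\bf Step 1.} Take $\epsilon:=\alpha^2\gamma_n/2$, so that $\exp(-n\epsilon^2/2)=p^{-d_4-2}$. The gradient at the true parameter is
\[
\nabla\LL(\bth)=-\frac1n\sum_{i=1}^n
\Big(\frac{x_i}{\lambda_i}-\frac{1-x_i}{1-\lambda_i}\Big)\bX_i .
\]
The factor in parentheses has mean zero given $\FF_{i-1}$ and magnitude at most $1/\alpha$. Each coordinate of $\alpha\nabla\LL(\bth)$ is thus a martingale average. By Proposition~\ref{azuma} and Lemma~\ref{gram}, outside an event of probability at most $2(p+p^2)p^{-d_4-2}\le4p^{-d_4}$, we have both \eqref{rsc} and
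\[
\|\nabla\LL(\bth)\|_\infty\le\epsilon/\alpha\le\gamma_n/4 .
\]
The rest of the argument is deterministic.

\medskip
\noindent{\bf Step 2.} Let $\bps:=\hth-\bth$. By \eqref{facts}, $\|\bps\|_1\le2$. The functions $-\log u$ and $-\log(1-u)$ have second derivative at least $1$ on $(0,1)$, so Taylor's formula and Step~1 give
\begin{align}
\LL(\hth)-\LL(\bth)
&\ge\bps'\nabla\LL(\bth)+\frac1{2n}\sum_{i=1}^n(\bps'\bX_i)^2\notag\\
&\ge\frac{\alpha^2}{8}\|\bps\|_2^2-\frac{\gamma_n}{4}\big(1+\|\bps\|_1\big)\|\bps\|_1\notag\\
&\ge\frac{\alpha^2}{8}\|\bps\|_2^2-\gamma_n\|\bps\|_1 .\label{taylor}
\end{align}
Since $\bth$ is feasible in \eqref{est}, the left side is at most $\gamma_n(\|\bth\|_1-\|\bth+\bps\|_1)$. Hence
\begin{align}
\frac{\alpha^2}{8}\|\bps\|_2^2
&\le\gamma_n\sum_{k=1}^p\big(|\psi_k|+|\theta_k|-|\theta_k+\psi_k|\big)\notag\\
&\le2\gamma_n\big(\sqrt s\,\|\bps\|_2+\sigma_s(\bth)\big),\label{basic}
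\end{align}
where we bounded the $k$th summand by $2|\psi_k|$ on the support of $\bth_s$ and by $2|\theta_k|$ elsewhere. For $b,c\ge0$, the inequality $u^2\le bu+c$ implies $u\le b+\sqrt c$. Therefore
\[
\|\bps\|_2\le\frac{16\gamma_n\sqrt s}{\alpha^2}
+\sqrt{\frac{16\gamma_n\sigma_s(\bth)}{\alpha^2}},
\]
which is \eqref{bound}. \QEDB

\subsection{Proof of Corollary \ref{cor}}

Let $\pi_\star:=\mathbb{E}[x_i]$, so that $\pi_\star=\mu+\pi_\star\mathbf{1}'\bth$. Given a minimizer $(\widehat\mu,\hth)$, put $\psi_0:=\widehat\mu+\pi_\star\mathbf{1}'\hth-\pi_\star$ and
\[
\widetilde\bps:=\begin{bmatrix}\psi_0\\ \hth-\bth\end{bmatrix},\qquad
\widetilde\bX_i:=\begin{bmatrix}1\\ \bX_i-\pi_\star\mathbf{1}\end{bmatrix}.
\]
The fitted spiking probability is $\lambda_i+\widetilde\bps'\widetilde\bX_i$. The entries of $\widetilde\bX_i$ lie in $[-1,1]$, and \eqref{star} gives $|\psi_0|\le1$, so $\|\widetilde\bps\|_1\le3$.

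Lemma~\ref{gram} holds for these $p+1$ covariates: in its proof, add a column $k=0$ to the array $B$, set $B_{00}=1$, and set the rest of row $0$ and column $0$ to zero. Then $a_0=\psi_0$, and \eqref{cols} and \eqref{inverse} remain true. Step~1 now fails with probability at most $4(p+1)^2p^{-d_4-2}\le9p^{-d_4}$. Since $\|\widetilde\bps\|_1\le3$, inequality \eqref{taylor} holds for $\widetilde\bps$. The sum in \eqref{basic} gains the term $|\psi_0|$, so \eqref{basic} holds for $\widetilde\bps$ with $\sqrt{s+1}$ in place of $\sqrt s$. We conclude as before. \QEDB

\section{Proofs of Proposition \ref{azuma} and Lemma \ref{gram}}\label{appB}

\subsection{Proof of Proposition \ref{azuma}}

For $|D|\le1$, convexity gives $\exp(uD)\le\cosh u+D\sinh u$. Conditioning successively, we get for every real $t$
\[
\mathbb{E}[\exp(tM_r)]\le\cosh^n(t/n)\le\exp\big(t^2/(2n)\big).
\]
The sum $\sum_rw_rM_r$ is a countable convex combination of $0$ and the variables $\pm M_r$. By Jensen's inequality, its moment generating function obeys the same bound. Markov's inequality with $t=\pm n\epsilon$ finishes the proof. \QEDB

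\subsection{Proof of Lemma \ref{gram}}

The innovation $e_i:=x_i-\lambda_i$ equals either $1-\lambda_i$ or $-\lambda_i$. By \eqref{model} and \eqref{facts},
\begin{equation}\label{innov}
\mathbb{E}[e_i\mid\FF_{i-1}]=0,\qquad \alpha\le|e_i|\le1 .
\end{equation}

\noindent{\bf Step 1.} We express the covariates through the innovations. View $\bth$ and $\bps$ as sequences on $\mathbb{Z}$ supported in $\{1,\dots,p\}$, and write $*$ for convolution. Let $\bh:=\sum_{r\ge0}\bth^{*r}$, where $\bth^{*0}$ is the unit impulse. Then $h_j=0$ for $j<0$, and $\|\bh\|_1\le1/(2\alpha)$ by \eqref{facts}. Iterating the identity $\mathbf{x}=\mu+\mathbf{e}+\bth*\mathbf{x}$ leaves a remainder $\bth^{*r}*\mathbf{x}$ whose entries are bounded by $\|\bth\|_1^r\to0$. Thus
\[
\mathbf{x}=\pi_\star+\bh*\mathbf{e},
\]
where the constant $\pi_\star=\mu\sum_jh_j$ equals $\mathbb{E}[x_i]\in[0,1]$.

Put $z_{i0}:=1$ and $B_{0k}:=\pi_\star$, and for $j\ge1$ put $z_{ij}:=e_{i-j}$ and $B_{jk}:=h_{j-k}$. For $1\le k\le p$ we then have
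\begin{equation}\label{cols}
x_{i-k}=\sum_{j\ge0}B_{jk}z_{ij},\qquad
\sum_{j\ge0}|B_{jk}|\le1+\frac1{2\alpha}\le\frac1\alpha .
\end{equation}
Let $a_j:=\sum_kB_{jk}\psi_k$. The sequence $\bh*\bps$ equals $a_j$ at $j\ge1$ and vanishes elsewhere. Since $\bps=\bh*\bps-\bth*(\bh*\bps)$, the triangle inequality gives
\begin{equation}\label{inverse}
\|\bps\|_2\le2\|\ba\|_2 .
\end{equation}

\noindent{\bf Step 2.} We separate squares from cross products. Define
\[
G_{jm}:=\frac1n\sum_{i=1}^nz_{ij}z_{im},\qquad
N_{kl}:=\sum_{j\ne m}B_{jk}B_{ml}G_{jm}.
\]
By \eqref{cols}, all series converge absolutely and
\begin{equation}\label{split}
\frac1n\sum_{i=1}^n(\bps'\bX_i)^2
=\sum_{j\ge0}a_j^2G_{jj}+\sum_{k,l=1}^p\psi_k\psi_lN_{kl}.
\end{equation}
By \eqref{innov}, $G_{jj}\ge\alpha^2$ on every sample path. By \eqref{inverse}, the first sum on the right is therefore at least $\alpha^2\|\bps\|_2^2/4$.

For $j\ne m$, let $r$ be the least positive element of $\{j,m\}$. Then $z_{ij}z_{im}$ is $e_{i-r}$ times an $\FF_{i-r-1}$-measurable factor of magnitude at most $1$. So $G_{jm}$ is a martingale average for the filtration $(\FF_{i-r})_i$. By \eqref{cols}, Proposition~\ref{azuma} applies to each of the $p^2$ variables $\alpha^2N_{kl}$, none of which depends on $\bps$. With probability at least $1-2p^2\exp(-n\epsilon^2/2)$, we thus have $\max_{k,l}|N_{kl}|\le\epsilon/\alpha^2$. On this event the last sum in \eqref{split} is at least $-\epsilon\|\bps\|_1^2/\alpha^2$ for every $\bps$, which proves \eqref{rsc}. \QEDB

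\end{document}
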